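# Sieve bootstrap for incomplete time series

Claude

*Autonomous unpublished manuscript*

A causal, invertible linear process with i.i.d. innovations, at least four moments and coefficients summable against a polynomial weight is observed on an arbitrary non-random set of times. We construct an autoregressive sieve bootstrap that needs no residuals. For smooth functions of means of the observed values it is consistent under every pattern of gaps, provided that the number of terms in each mean tends to infinity.

For increasing sets of observation times we determine exactly when this bootstrap, or any other method, also recovers the distribution of such statistics for the complete series. For the whole class, the condition is that there be arbitrarily long runs of observations. For innovation laws that are determined by their moments or have a zero-free characteristic function, it is that every lag be observed infinitely often. For non-Gaussian laws determined by their moments, with coefficients meeting explicit genericity conditions, it is only that the lags observed infinitely often have greatest common divisor one. In particular, a process of the last kind is determined, among causal linear processes, by the law of two consecutive values.

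Finally, we find the minimax rate for the long-run variance under every finite pattern. The bootstrap attains it when the exponent of the weight is known.

*Keywords:* aliasing; autoregressive approximation; identifiability; linear process; minimax rate; missing values; resampling

## 1. Introduction

The sieve bootstrap of Kreiss (1992) and Bühlmann (1997) replaces an unknown linear process by a fitted autoregression of growing order, driven by resampled residuals. Its range of validity for complete series is well understood; see Kreiss *et al.* (2011). Unlike the blockwise bootstrap of Künsch (1989), it produces a stationary process that can be read off at any times one likes. Bühlmann (1997, Section 2) suggested that this should help when many values are missing: fit the autoregression to what was observed, simulate, and delete the same positions.

No theorem accompanies that suggestion, and we know of none since. There are two obstacles. A residual of order $p$ requires $p+1$ consecutive observations, so a daily series without weekends has no residuals once $p\ge5$. Moreover, the observed values need not determine even the autocovariances.

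We show that a sieve bootstrap fitted without residuals is nevertheless valid for smooth functions of means of the observed values, whatever the pattern. We then ask when it also reproduces the behaviour of the series at times that were never observed together. Say that a lag *recurs* if the number of observed pairs at that lag tends to infinity. For increasing patterns, and linear processes as in Section 3.1, the answer is as follows.

| Class of processes | Necessary and sufficient condition |
|---|---|
| All | There are arbitrarily long runs of observations |
| Innovation law moment-determinate, or with zero-free characteristic function | Every lag recurs |
| Innovation law non-Gaussian and moment-determinate, generic coefficients | The recurring lags have greatest common divisor 1 |

One bootstrap achieves all three thresholds without being told the class, and the necessity statements apply to every method. The last line rests on a rigidity theorem: the bivariate law of $(X_0,X_1)$ determines all the coefficients and the innovation law of such a process. We also give an explicit function of the pair counts which is the minimax rate for the long-run variance under any pattern.

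Second-order analysis of incomplete series goes back at least to Parzen (1963); see Dunsmuir and Robinson (1981) for parametric models and Eldar *et al.* (2020) for sparse designs. It is classical that nonparametric estimation of the autocovariances needs all lags. Resampling schemes for irregular designs have been given by Lahiri and Zhu (2006) and Shao (2010). They concern statistics of the observed values and do not estimate the law of the complete process.

Cheng (1992) showed that the law of an *entire* non-Gaussian linear process determines its filter up to scale and shift. Gong *et al.* (2015) and Tank *et al.* (2019) used non-Gaussianity to identify subsampled first-order vector autoregressions, by means of a theorem on finitely many independent components (Kagan *et al.* 1973). In our rigidity theorem two coordinates mix infinitely many components, and there is no parametric model. Its proof reduces the problem to the comparison of power sums in Marcinkiewicz (1939).

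Section 2 defines the bootstrap, Section 3 states the results, Section 4 gives examples and Section 5 contains the proofs. The general fit is a non-convex search, for which we claim no efficient algorithm. For the middle line of the table we also give an explicit fit, consisting of Yule–Walker equations and a convex minimization. We obtain no rate of convergence when some lag fails to recur.

## 2. Definition of the bootstrap

Fix real numbers $r>0$ and $s\ge4$. A *model* $\theta=(\mu,\psi,F)$ describes the process

$$X_t=\mu+\sum_{j=0}^\infty\psi_j\varepsilon_{t-j},\qquad \psi_0=1,\quad t\in\mathbb Z, \tag{2.1}$$

where the $\varepsilon_t$ are i.i.d. with law $F$, mean zero and variance $\sigma^2\in(0,\infty)$. Put $\psi_j=0$ for $j<0$, $\Psi(z)=\sum_j\psi_jz^j$ and $R_\theta(k)=\operatorname{cov}_\theta(X_0,X_k)$. The complexity of the model is

$$J(\theta)=\max\Big\{|\mu|,\ \sum_{j\ge0}(1+j)^r|\psi_j|,\ \sup_{|z|\le1}|\Psi(z)|^{-1},\ \|\varepsilon_0\|_s,\ \sigma^{-1}\Big\}.$$

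The *sieve* $\mathcal A$ consists of the causal autoregressions of finite order with rational mean and coefficients whose innovation law has finitely many rational atoms with rational weights. It is countable, and we fix an enumeration.

We observe $X_S=(X_t)_{t\in S}$ for a finite, non-empty, non-random *pattern* $S\subset\mathbb Z$. For a *configuration*, that is, a finite non-empty set $A\subset\mathbb Z$, let

$$N_A(S)=\#\{t:t+A\subset S\},\qquad N_k(S)=N_{\{0,k\}}(S).$$

Thus $N_0(S)=|S|$. For $g:\mathbb R^A\to\mathbb R$, let $\bar g(S)$ be the average of $g(X_{t+A})$ over all $t$ with $t+A\subset S$. We omit $S$ when it is clear. Let $\bar X$ be the mean of the observations, and let $\hat R(k)$ be the average of $(X_t-\bar X)(X_{t+k}-\bar X)$ over the observed pairs at lag $k$.

Define

$$\omega(S)=\min\Big\{\lambda\in(0,1]:\ \sum_{k\ge0}\frac{(1-\lambda k^r)_+^2}{N_k}\le\lambda^2\Big\},\qquad w_k=(1-\omega|k|^r)_+, \tag{2.2}$$

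with $0/0=0$ and $c/0=\infty$ for $c>0$. If $k_0$ is the first positive lag with $N_{k_0}=0$, the sum is finite and continuous on $[k_0^{-r},1]$ and infinite below it. The inequality holds at $\lambda=1$, so the minimum exists.

Write $|x|=|A|^{-1}\sum_{a\in A}|x_a|$ for $x\in\mathbb R^A$. We call $g$ *regular of degree* $d\ge1$ if

$$|g(x)-g(y)|\le|x-y|\,(1+|x|+|y|)^{d-1}\qquad\text{for all }x,y. \tag{2.3}$$

Enumerate as $(A_i,h_i)$, $i\ge1$, all pairs consisting of a configuration and one of the following functions on $\mathbb R^{A_i}$: $\cos\langle u,x\rangle$ or $\sin\langle u,x\rangle$ with $u$ rational, or a monomial of degree at most $s/2$. Multiply each $h_i$ by a positive constant so that it is regular of degree $s/2$. The discrepancy between a model and the data is

$$
\begin{aligned}
D(\theta)={}&\sum_{i\ge1}2^{-i}N_{A_i}^{1/2}\,\big|\bar h_i-\mathrm E_\theta h_i(X_{A_i})\big|\\
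&+\frac1\omega\Big|\sum_{k\in\mathbb Z}w_k\{\hat R(k)-R_\theta(k)\}\Big|
+\frac1\omega\Big(\sum_{k\in\mathbb Z}w_k^2\{\hat R(k)-R_\theta(k)\}^2\Big)^{1/2},
\end{aligned} \tag{2.4}
$$

where terms with $N_{A_i}=0$ or $w_k=0$ are omitted. The second line is needed only for the rate in Theorem 3.4.

Let $\hat\theta$ be the first element of $\mathcal A$ such that

$$J(\hat\theta)+D(\hat\theta)\le\inf_{\mathcal A}(J+D)+1. \tag{2.5}$$

The bootstrap series $\{X_t^*\}_{t\in\mathbb Z}$ is the stationary autoregression $\hat\theta$. A statistic is bootstrapped by applying it to this series at the required times.

## 3. Main results

### 3.1. Assumptions

Let $\mathcal L=\{\theta:J(\theta)<\infty\}$ and $\mathcal K_M=\{\theta:J(\theta)\le M\}$. For integer $r$, the class $\mathcal L$ consists of the non-degenerate processes satisfying assumptions A1′ and A2 of Bühlmann (1997). We call $F$ *determinate* if it has all moments and no other law has the same ones. Genericity of the coefficients means the following.

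**Assumption G.**

- (G1) *The numbers $|\psi_j|$, $j\ge0$, are non-zero and distinct.*
- (G2) *$\psi_{j+k}\ne\psi_j\psi_k$ for all $j,k\ge1$.*
- (G3) *$\sum_j\psi_j^a\ne0$ for all odd $a\ge3$.*

We consider two subclasses $\mathcal G\subset\mathcal D\subset\mathcal L$.

- $\mathcal D$: the law $F$ is determinate, or its characteristic function has no real zero.
- $\mathcal G$: the law $F$ is determinate and not Gaussian, and Assumption G holds.

Asymptotics are along a sequence of patterns $S_n$, with fits $\hat\theta_n$. A configuration $A$ *recurs* if $N_A(S_n)\to\infty$. A lag $k\ge1$ recurs if $\{0,k\}$ does.

**Assumption B.** *For every configuration $A$, either $A$ recurs or $N_A(S_n)$ is bounded.*

This holds whenever the $S_n$ increase. By diagonalization, every sequence of patterns has a subsequence satisfying it.

Statistics are computed on *target patterns* $U_n$, which may differ from $S_n$. They have the form

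$$T_n=f\big(\bar g_1(U_n),\dots,\bar g_q(U_n)\big),\qquad g_u:\mathbb R^{B_u}\to\mathbb R, \tag{3.1}$$

with fixed configurations $B_1,\dots,B_q$. Put $\gamma(\theta)=(\mathrm E_\theta g_u(X_{B_u}))_{u\le q}$ and $\nu_n=\min_uN_{B_u}(U_n)$.

**Assumption C.** *Each $g_u$ is a multiple of a regular function of degree $d<s/2$. The function $f:\mathbb R^q\to\mathbb R$ is measurable, and continuously differentiable near $\gamma(\theta)$. Finally, $\nu_n\to\infty$.*

This covers the real-valued statistics of Bühlmann (1997, Theorem 3.3) under the same moment condition.

Let $L_n(\theta)$ be the law of $\nu_n^{1/2}\{T_n-f(\gamma(\theta))\}$ under $\theta$. Its bootstrap estimate is $L_n(\hat\theta_n)$. With $\rho$ the bounded Lipschitz metric, we call the bootstrap *consistent* if

$$\rho\big(L_n(\hat\theta_n),L_n(\theta)\big)=o_P(1).$$

Both laws will be shown to be asymptotically normal. If the normal variances stay away from zero, $\rho$ can therefore be replaced by the Kolmogorov distance.

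### 3.2. Statistics of the observed values

**Theorem 3.1.** *Let $\theta\in\mathcal L$, let $S_n$ be any sequence of patterns, and let Assumption C hold with $U_n=S_n$. Then the bootstrap is consistent.*

The model need not be identifiable here, and $\hat\theta_n$ need not converge. The features of the process that the pattern hides have no effect on the limiting behaviour of the statistic.

### 3.3. Statistics of the complete series

To each class we attach a condition on the patterns.

- $(\mathrm P_{\mathcal L})$ The length of the longest run of consecutive integers in $S_n$ tends to infinity.
- $(\mathrm P_{\mathcal D})$ Every lag recurs.
- $(\mathrm P_{\mathcal G})$ The set of recurring lags is non-empty and has greatest common divisor 1.

**Theorem 3.2.** *Let Assumption B hold and let $\mathcal C$ be one of $\mathcal L$, $\mathcal D$, $\mathcal G$. The following are equivalent.*

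(i) *Condition $(\mathrm P_{\mathcal C})$ holds.*

(ii) *The bootstrap is consistent for every $\theta\in\mathcal C$ and all statistics and target patterns satisfying Assumption C.*

(iii) *For $U_n=\{1,\dots,n\}$ and every mean $T_n=\bar g(U_n)$ of a Lipschitz function $g$, some estimator of $L_n(\theta)$ based on $X_{S_n}$ is consistent for all $\theta\in\mathcal C$.*

*The implication from* (i) *to* (ii) *does not need Assumption B.*

The case $\mathcal C=\mathcal G$ rests on the next result. It requires neither invertibility nor absolute summability, and it places no genericity condition on the competing process.

**Theorem 3.3.** *Let $X$ and $\tilde X$ be processes of the form (2.1), with square summable coefficients $\psi,\tilde\psi$ and innovation laws $F,\tilde F$. Suppose that $F$ is non-Gaussian with all moments finite, and that $\psi$ satisfies* (G1). *Let $K$ be a set of positive integers with greatest common divisor 1. If $1\notin K$, assume also* (G2). *If*

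$$(X_0,X_k)\overset{d}{=}(\tilde X_0,\tilde X_k)\qquad\text{for all }k\in K,$$

*then $\tilde\psi=\psi$. If in addition* (G3) *holds and $F$ is determinate, then $X$ and $\tilde X$ have the same law.*

Some restrictions on $F$ and $\psi$ are unavoidable. For a Gaussian process, the law of $(X_0,X_1)$ carries only three parameters. For $X_t=\varepsilon_t+\varepsilon_{t-2}/2$, it is the same as for an i.i.d. sequence.

### 3.4. The best possible rate

Let $\tau^2(\theta)$ be the variance of the normal limit of $L_n(\theta)$ when $U_n=\{1,\dots,n\}$. For the sample mean it is the long-run variance $\sum_kR_\theta(k)$. Its bootstrap estimate is $\tau^2(\hat\theta)$. From (2.2), $\omega(S_n)\to0$ if and only if every lag recurs.

**Theorem 3.4.**

(i) *Consider the sample mean. For all $M$ and $\eta>0$ there is a constant $C$ such that, for every pattern $S$,*

$$\sup_{\theta\in\mathcal K_M}\mathbb P_\theta\big[|\tau^2(\hat\theta)-\tau^2(\theta)|>C\omega(S)\big]\le\eta.$$

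(ii) *There are $M_0,c>0$, depending only on $r$ and $s$, such that for every pattern $S$ and every estimator $\check\tau^2$ of the long-run variance based on $X_S$,*

$$\sup_{\theta\in\mathcal K_{M_0}}\mathbb P_\theta\big[|\check\tau^2-\tau^2(\theta)|\ge c\,\omega(S)\big]\ge1/4.$$

(iii) *Let $\theta\in\mathcal L$ and let every lag recur. Suppose that the $g_u$ are polynomials of degree at most $s/4$ and that $f$ has a Lipschitz gradient near $\gamma(\theta)$. Then $\tau^2(\hat\theta_n)-\tau^2(\theta)=O_P(\omega(S_n))$.*

Up to constants, the pattern therefore affects the minimax error for the long-run variance only through its pair counts. For a complete series, $\omega\asymp n^{-r/(2r+1)}$. If $s\ge8$, part (iii) covers autocovariances, autocorrelations and Yule–Walker estimators of fixed order.

The weights in (2.2) have the form found by Sacks and Ylvisaker (1978) in regression. The matching of the two bounds follows the duality idea of Donoho and Liu (1991).

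### 3.5. An explicit fit

Write $1/\Psi(z)=\Phi(z)=\sum_k\phi_kz^k$. Let $\chi_F$ and $\chi$ be the characteristic functions of $F$ and of $X_0-\mu$. We shall see that

$$\chi\,\chi_F'=\mathrm iG\chi_F,\qquad G=\sum_{k\ge0}\phi_kG_k,\qquad G_k(u)=\mathrm E\big[(X_0-\mu)\mathrm e^{\mathrm iu(X_k-\mu)}\big]. \tag{3.2}$$

This is an identity of the type of Kotlarski (1967); see also Bonhomme and Robin (2010). It involves only pairs and is linear in $F$, so it can take the place of the residuals.

Suppose that every lag recurs. Choose $p=p(n)\to\infty$ so slowly that

$$\lambda_n=p^{-r}+\sum_{k=0}^p(1+k)^rN_k(S_n)^{-1/2}\to0.$$

Let $\hat\phi_0=1$, and let $\hat\phi_1,\dots,\hat\phi_p$ solve $\sum_{j=0}^p\hat\phi_j\hat R(k-j)=0$ for $1\le k\le p$. Estimate $\chi$ and $G_k$ by averages over the observed values and pairs, with $\bar X$ in place of $\mu$, and put $\hat G=\sum_{k\le p}\hat\phi_k\hat G_k$. Let $\hat F$ minimize, to within $\lambda_n^2$ and over the innovation laws used in $\mathcal A$, the convex criterion

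$$H\mapsto\int\big|\hat\chi(u)\chi_H'(u)-\mathrm i\hat G(u)\chi_H(u)\big|^2\mathrm e^{-u^2}\mathrm du+\lambda_n\int|x|^s\,\mathrm dH(x). \tag{3.3}$$

On a fixed grid of atoms this is a quadratic programme in the weights.

**Theorem 3.5.** *Let $\theta\in\mathcal D$ and let every lag recur. With probability tending to one, $(\bar X,\hat\phi,\hat F)$ defines a causal autoregression. The bootstrap based on it is consistent for all statistics and target patterns satisfying Assumption C.*

## 4. Examples

**Generic coefficients.** Assumption G holds for Lebesgue-almost every causal, invertible ARMA$(p,q)$ model with $p\ge1$ and $p+q\ge2$. Indeed, (G1) and (G2) exclude the zeros of countably many polynomials in the parameters. None of them vanishes identically, as is shown by the AR(2) filter $\psi_j=(j+1)3^{-j}$ or the ARMA(1,1) filter $\psi_j=2^{-j-1}$, $j\ge1$. The sums in (G3) are real-analytic on the connected parameter set and equal 1 at the origin.

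The ARMA models (M2) and (M3) simulated by Bühlmann (1997) belong to $\mathcal G$. Every positive, strictly decreasing filter satisfies (G1) and (G3). Hence Theorem 3.3 with $K=\{1\}$ also applies to fractionally integrated noise with long memory and non-Gaussian determinate innovations.

**Periodic gaps.** Suppose that $a$ consecutive values are observed in each period of length $m>a$. Then $(\mathrm P_{\mathcal L})$ always fails, $(\mathrm P_{\mathcal D})$ holds if and only if $2a>m$, and $(\mathrm P_{\mathcal G})$ holds if and only if $a\ge2$.

Thus missing weekends are harmless on $\mathcal D$ but not on $\mathcal L$. For an hourly series recorded during two consecutive hours each day, no method recovers the long-run variance of all Gaussian models in $\mathcal L$. The bootstrap is nevertheless consistent throughout $\mathcal G$.

**Random gaps.** Let each time in $\{1,\dots,n\}$ be observed with probability $\pi_n$, independently of the other times and of the process. Probabilities now refer to the pattern and the process jointly.

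**Corollary 4.1.** *For $\mathcal C=\mathcal D$ or $\mathcal G$, each of statements* (ii) *and* (iii) *of Theorem 3.2 holds if and only if $n\pi_n^2\to\infty$. In that case $\omega(S_n)\asymp(n\pi_n^2)^{-r/(2r+1)}$ with probability tending to one. For $\mathcal C=\mathcal L$, each holds if and only if $\pi_n=n^{-o(1)}$.*

On $\mathcal D$, therefore, a random sample of slightly more than $n^{1/2}$ of the $n$ values suffices to bootstrap the complete series.

## 5. Structural properties and proofs

### 5.1. Moment bounds and continuity

Convergence of models means convergence of $\mu$, of $\psi$ in $\ell^1$, and of $F$ weakly. Each $\mathcal K_M$ is compact, because its filters have uniformly small tails and its innovation laws have bounded $s$th moments.

If $\theta_n\to\theta$ in $\mathcal K_M$, the quantile coupling of the innovations gives $\|X_t^{(n)}-X_t\|_a\to0$ for all $1\le a<s$. By Hölder's inequality, $\mathrm E_\theta g(X_A)$ is then continuous on $\mathcal K_M$, uniformly over $A$ and regular $g$ of degree $s/2$. Covariances of regular functions of degree less than $s/2$ are continuous as well.

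Let $W_r$ be the Banach algebra of Fourier series with norm $\sum_k(1+|k|)^r|a_k|$. For $\theta\in\mathcal L$, Wiener's theorem gives $\Phi\in W_r$, and $\varepsilon_t=\sum_k\phi_k(X_{t-k}-\mu)$. Since $\Psi$ has no zero in the closed unit disc,

$$\log\{\sigma\Psi(z)\}=\tfrac12l_0+\sum_{k\ge1}l_kz^k, \tag{5.1}$$

where the $l_k$ are the Fourier coefficients of $\log\sum_kR_\theta(k)\mathrm e^{\mathrm ikx}$. So the autocovariances determine $\sigma$ and $\psi$.

Below, $C$ denotes a constant that may depend on $M$, $r$ and $s$, but never on the pattern. The first lemma uses the coupling argument of Wu (2005).

**Lemma 5.1.** *Let $\theta\in\mathcal K_M$, let $g$ be regular of degree $d\le s/2$ on $\mathbb R^A$, and put $Y_t=g(X_{t+A})$. For every finite $V\subset\mathbb Z$,*

$$\Big\|\sum_{t\in V}(Y_t-\mathrm EY_t)\Big\|_2\le C|V|^{1/2},$$

*with $C$ independent of $A$ and $g$. If $\tilde Y_t$ is a second such sequence, then $\sum_k(1+|k|)^r|\operatorname{cov}(Y_0,\tilde Y_k)|$ is bounded on $\mathcal K_M$.*

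*Proof.* Let $P_iY=\mathrm E[Y\mid\varepsilon_j,j\le i]-\mathrm E[Y\mid\varepsilon_j,j<i]$. The norm $\|P_iY\|_2$ is at most the $L^2$ norm of the change in $Y$ when $\varepsilon_i$ is replaced by an independent copy. By (2.3) and Hölder's inequality,

$$\|P_{t-j}Y_t\|_2\le C\delta_j,\qquad\delta_j=|A|^{-1}\sum_{a\in A}|\psi_{j+a}|,\qquad\sum_{j\in\mathbb Z}\delta_j\le M. \tag{5.2}$$

We have $Y_t-\mathrm EY_t=\sum_jP_{t-j}Y_t$, and for fixed $j$ the terms are orthogonal in $t$. This gives the first claim. Orthogonality also gives $|\operatorname{cov}(Y_0,\tilde Y_k)|\le C\sum_j\delta_j\tilde\delta_{j+k}$. The second claim follows because $\delta$ and $\tilde\delta$ are bounded in $W_r$. □

**Lemma 5.2.** *Let $\theta\in\mathcal K_M$, let $\theta_n\to\tilde\theta$ in $\mathcal K_M$, and let Assumption C hold. Suppose that, for every configuration $B$, either $N_B(U_n)$ is bounded or $X_B$ has the same law under $\theta$ and $\tilde\theta$. Then $\rho(L_n(\theta_n),L_n(\theta))\to0$.*

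*Proof.* Under $\theta_n$, let $Z_n=\nu_n^{1/2}\{(\bar g_u(U_n))_u-\gamma(\theta_n)\}$. Its covariance matrix $\Sigma_n(\theta_n)$ has entries $\sum_ka_{n,uv}(k)c_{uv}(k;\theta_n)$, where

$$a_{n,uv}(k)=\frac{\nu_nN_{B_u\cup(B_v+k)}(U_n)}{N_{B_u}(U_n)N_{B_v}(U_n)}\in[0,1],\qquad c_{uv}(k;\theta)=\operatorname{cov}_\theta\big(g_u(X_{B_u}),g_v(X_{B_v+k})\big).$$

For fixed $k$, the hypothesis gives either $a_{n,uv}(k)\to0$ or $c_{uv}(k;\theta_n)\to c_{uv}(k;\theta)$. The tails in $k$ are uniformly small by Lemma 5.1. Hence $\Sigma_n(\theta_n)-\Sigma_n(\theta)\to0$. Also $\gamma(\theta_n)\to\gamma(\theta)$, because each $N_{B_u}(U_n)$ tends to infinity. By passing to subsequences we may assume that $\Sigma_n(\theta)\to\Sigma$.

We claim that $Z_n\to\mathcal N(0,\Sigma)$ in law. Let $Z_n^L$ be the centred vector obtained by setting $\psi_j=0$ for $j>L$. This changes each $g_u(X_{t+B_u})$ by at most $CL^{-r}$ in $L^2$, and (5.2) also holds for the truncated filter. As in Lemma 5.1, each coordinate of $Z_n-Z_n^L$ has $L^2$ norm at most $C\sum_j\min(\delta_j,L^{-r})$. This tends to zero as $L\to\infty$, uniformly on $\mathcal K_M$.

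For fixed $L$, a linear combination of the coordinates of $Z_n^L$ is a sum of centred $m$-dependent variables $\xi_{n,t}$ with $m$ fixed. With $a=\min(3,s/d)>2$,

$$\sum_t\mathrm E|\xi_{n,t}|^a\le C\nu_n^{1-a/2}\to0.$$

By Lyapunov's theorem for $m$-dependent variables (Chen and Shao 2004, Theorem 2.6), the distance $\rho$ between the law of this sum and the centred normal law with the same variance tends to zero. This proves the claim.

The claim also applies to the constant sequence $\theta$. By the delta method, $L_n(\theta_n)$ and $L_n(\theta)$ both tend to $\mathcal N(0,\nabla f^{\mathrm T}\Sigma\nabla f)$, with the gradient taken at $\gamma(\theta)$. □

### 5.2. Properties of the fitted model

Let $\mathcal V(S,\theta,M')$ be the non-random set of all $\tilde\theta\in\mathcal K_{M'}$ such that

$$\big|\mathrm E_{\tilde\theta}h_i(X_{A_i})-\mathrm E_\theta h_i(X_{A_i})\big|\le2^iM'N_{A_i}^{-1/2}\qquad(i\ge1), \tag{5.3}$$

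$$\Big|\sum_k\{R_{\tilde\theta}(k)-R_\theta(k)\}\Big|+\|R_{\tilde\theta}-R_\theta\|_{\ell^2}\le M'\omega. \tag{5.4}$$

**Lemma 5.3.** *For all $M$ and $\eta>0$ there is an $M'\ge M$ such that $\mathbb P_\theta[\hat\theta\in\mathcal V(S,\theta,M')]\ge1-\eta$ for all $S$ and all $\theta\in\mathcal K_M$.*

*Proof.* We first show that $\mathrm E_\theta D(\theta)\le C$. Lemma 5.1 deals with the first line of (2.4).

Let $R^\circ(k)$ be $\hat R(k)$ with $\mu$ in place of $\bar X$. It is unbiased, and has variance at most $C/N_k$ by Lemma 5.1. Hence

$$\mathrm E\sum_kw_k^2\{R^\circ(k)-R_\theta(k)\}^2\le C\omega^2.$$

Next, $\sum_kw_kR^\circ(k)$ is a quadratic form in $X_S-\mu$ whose matrix has squared Frobenius norm $\sum_{k\in\mathbb Z}w_k^2/N_k\le2\omega^2$. As a form in the innovations, its squared Frobenius norm is at most $2M^4\omega^2$. Its variance is therefore at most $4M^4\omega^2\mathrm E\varepsilon_0^4$.

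For the effect of centring, Lemma 5.1 and $N_k\le N_0$ give $\mathrm E|\hat R(k)-R^\circ(k)|\le C(N_0N_k)^{-1/2}$. Let $p$ be the number of $k\ge0$ with $w_k>0$. At least half of these weights are at least $1-2^{-r}$, so (2.2) gives $p/N_0\le C\omega^2\le C$. By the Cauchy–Schwarz inequality,

$$\sum_kw_k\mathrm E|\hat R(k)-R^\circ(k)|\le C\omega(p/N_0)^{1/2}\le C\omega.$$

Thus $\mathrm E_\theta D(\theta)\le C$.

Now approximate $\Phi$ in $W_r$ by polynomials with rational coefficients and constant term 1, $\mu$ by rationals, and $F$ in the Mallows metric of order $s$ by innovation laws from the sieve. Inversion is continuous in $W_r$, so we obtain $\theta_j\in\mathcal A$ with $\theta_j\to\theta$ and $J(\theta_j)\to J(\theta)$. For fixed data, $D$ is continuous on $\mathcal K_{M+1}$. Hence (2.5) gives

$$J(\hat\theta)+D(\hat\theta)\le M+D(\theta)+1.$$

By Markov's inequality, $J(\hat\theta)$, $D(\hat\theta)$ and $D(\theta)$ are all bounded by a constant with probability at least $1-\eta$. The triangle inequality then yields (5.3), and it yields (5.4) with the weights $w_k$ inserted. The weights can be removed because $0\le1-w_k\le\omega|k|^r$ and $\sum_k|k|^r|R_{\tilde\theta}(k)|\le J(\tilde\theta)^4$ for every model $\tilde\theta$. □

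### 5.3. Identification from pairs

**Lemma 5.4.** *Identity (3.2) holds for $\theta\in\mathcal L$. If $\theta\in\mathcal D$, then $F$ is the only law $H$ with finite mean such that $\chi\chi_H'=\mathrm iG\chi_H$. Consequently, if $\theta\in\mathcal D$ and $\tilde\theta\in\mathcal L$ give $(X_0,X_k)$ the same law for every $k$, then $\tilde\theta=\theta$.*

*Proof.* By stationarity and the autoregressive representation, $G(u)=\mathrm E[\varepsilon_0\mathrm e^{\mathrm iu(X_0-\mu)}]$. Write $X_0-\mu=\varepsilon_0+W$, where $W$ is independent of $\varepsilon_0$ and has characteristic function $\chi_W$. Then $\chi=\chi_F\chi_W$ and $\mathrm iG=\chi_F'\chi_W$, which gives (3.2).

On any interval around zero on which $\chi\ne0$, the differential equation has only one solution with value 1 at zero. If $\chi_F$ has no zero, then neither has the absolutely convergent product $\chi(u)=\prod_j\chi_F(\psi_ju)$, so $H=F$. If $F$ is determinate, equality of $\chi_H$ and $\chi_F$ near zero gives equality of all moments, and again $H=F$.

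For the last claim, (5.1) gives $\tilde\psi=\psi$. The two models then share $\mu$, $\chi$ and $G$, so $\tilde F=F$. □

We shall repeatedly use the following *power sum principle*. If two non-negative square summable sequences have equal sums of $a$th powers for an unbounded set of $a\ge2$, then their positive terms agree up to order. Indeed, letting $a\to\infty$ identifies the largest term and its multiplicity. One removes these terms and repeats.

*Proof of Theorem 3.3.* The means agree, and we take them to be zero. By Rosenthal's inequality the series for $X_0$ converges in every $L^a$. Since $\tilde\varepsilon_0$ is an independent summand of $\tilde X_0$, Jensen's inequality shows that it too has all moments. Let $\kappa_a$ and $\tilde\kappa_a$ be the cumulants of $F$ and $\tilde F$.

Infinitely many even cumulants $\kappa_a$ are non-zero. Otherwise the moments of $\varepsilon_0-\varepsilon_1$ would be generated by the exponential of a polynomial, and its characteristic function would have that form. By the theorem of Marcinkiewicz (1939) this difference would be Gaussian, and by Cramér's decomposition theorem so would $F$.

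*Step 1: eliminating the innovations.* Fix $k\in K$ and put $c_j=(\psi_j,\psi_{j-k})$ and $\tilde c_j=(\tilde\psi_j,\tilde\psi_{j-k})$ for $j\ge0$. Then $(X_k,X_0)=\sum_jc_j\varepsilon_{k-j}$, so

$$\kappa_a\sum_j\langle c_j,u\rangle^a=\tilde\kappa_a\sum_j\langle\tilde c_j,u\rangle^a\qquad(u\in\mathbb R^2,\ a\ge2). \tag{5.5}$$

For even $a$ with $\kappa_a\ne0$, divide (5.5) by its value at $u=(1,0)$ and cross-multiply. This gives

$$\sum_{i,j}\langle\tilde\psi_ic_j,u\rangle^a=\sum_{i,j}\langle\psi_i\tilde c_j,u\rangle^a.$$

Only countably many vectors occur here. Choose $u$ not orthogonal to any non-zero vector among them, their pairwise sums and their pairwise differences. Then $|\langle x,u\rangle|$ determines each such vector $x$ up to sign. By the power sum principle, the non-zero vectors $\tilde\psi_ic_j$ coincide with the non-zero vectors $\psi_i\tilde c_j$ up to sign and order.

For $a\ge2$ and a line $\Lambda$ through the origin, put

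$$Z(a)=\sum_j|\psi_j|^a,\qquad Q_\Lambda(a)=\sum_{j:\,c_j\in\Lambda}\|c_j\|^a,$$

and define $\tilde Z$ and $\tilde Q_\Lambda$ likewise. Restricting the two families of vectors to $\Lambda$ yields

$$\tilde Z\,Q_\Lambda=Z\,\tilde Q_\Lambda\qquad\text{for every }\Lambda\text{ and every }k\in K. \tag{5.6}$$

*Step 2: $\tilde Z(a)=\lambda^aZ(a)$ for some $\lambda>0$.* By (G1), no $c_j$ lies on the vertical axis. By (5.6), no non-zero $\tilde c_j$ does either. Hence the set $I=\{j:\tilde\psi_j\ne0\}$, which contains 0, is closed under addition of elements of $K$. The semigroup generated by $K$ contains all large integers, and therefore so does $I$.

Fix $k\in K$ and let $\Lambda_0$ be the horizontal axis. It contains exactly $k$ of the $c_j$. It also contains exactly $k$ non-zero $\tilde c_j$, namely one for the least element of $I$ in each residue class modulo $k$. If $1\in K$, take $k=1$. Both vectors are then $(1,0)$, and (5.6) gives $\tilde Z=Z$.

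Otherwise let $\Lambda_1$ be the line through $c_k=(\psi_k,1)$. By (G2) it contains no other $c_j$. Applying (5.6) to $\Lambda_0$ and $\Lambda_1$ gives

$$\|c_k\|^a\,\tilde Q_{\Lambda_0}(a)=Q_{\Lambda_0}(a)\,\tilde Q_{\Lambda_1}(a).$$

The left side is a power sum with $k$ positive terms, and so is $Q_{\Lambda_0}$. By the power sum principle, $\tilde Q_{\Lambda_1}$ has exactly one positive term. Thus $\tilde Z/Z=\tilde Q_{\Lambda_1}/Q_{\Lambda_1}=\lambda^a$ for some $\lambda>0$.

*Step 3: ordering the coefficients.* By Step 2 and (G1), there is a unique bijection $\beta:\{0,1,\dots\}\to I$, with signs $e_j$, such that $\tilde\psi_{\beta(j)}=e_j\lambda\psi_j$. By (5.6), $\tilde Q_\Lambda=\lambda^aQ_\Lambda$ for all $\Lambda$ and all $k\in K$. So the non-zero $\tilde c_j$ are the vectors $\lambda c_j$, up to sign and order.

In particular, for $j\ge0$ and $k\in K$ there is an $i$ with

$$\lambda(\psi_{j+k},\psi_j)=\pm(\tilde\psi_{i+k},\tilde\psi_i).$$

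Comparing moduli gives $i=\beta(j)$ and $i+k=\beta(j+k)$. Comparing signs gives $e_{j+k}=e_j$. Thus $\beta(j)-j$ and $e_j$ have every $k\in K$ as a period, and so they are constant. Since $\min I=0$, we have $\beta(j)=j$. Since $\tilde\psi_0=\psi_0=1$, it follows that $\tilde\psi=\psi$.

Finally, (5.5) at $u=(1,0)$ now reads $(\kappa_a-\tilde\kappa_a)\sum_j\psi_j^a=0$. Under (G3) all cumulants agree, and determinacy gives $\tilde F=F$. □

### 5.4. Models that the data cannot separate

Write $\Delta_S(\theta,\tilde\theta)$ for the total variation distance between the laws of $X_S$ under the two models.

**Lemma 5.5.** *There are $c_0\in(0,1/4]$ and $M_0$ with the following property. Let $(b_k)_{k\ge0}$ be non-negative, with $\sum_kb_k\le1$ and $\sum_kk^rb_k\le1$. Let $\theta_0$ be standard Gaussian white noise, and let $\theta_b$ be the centred Gaussian process with autocovariances $1_{[k=0]}+c_0b_{|k|}$. Then both models lie in $\mathcal K_{M_0}\cap\mathcal D$, and for every $S$,*

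$$\Delta_S(\theta_0,\theta_b)\le c_0\Big(\sum_{k\ge0}N_kb_k^2\Big)^{1/2}.$$

*Proof.* The function $\sum_kR_{\theta_b}(k)\mathrm e^{\mathrm ikx}$ is within $2c_0(1+2^r)$ of 1 in $W_r$. Define $\sigma\Psi$ by (5.1). By continuity of the logarithm and the exponential in $W_r$, it is uniformly close to 1 when $c_0$ is small. This proves the first claim.

The covariance matrix of $X_S$ under $\theta_b$ is the identity plus a matrix whose eigenvalues satisfy $|x_i|\le1/2$ and $\sum_ix_i^2\le2c_0^2\sum_kN_kb_k^2$. The Kullback–Leibler divergence from $\theta_0$ is

$$\tfrac12\sum_i\{x_i-\log(1+x_i)\}\le\tfrac12\sum_ix_i^2.$$

Pinsker's inequality completes the proof. □

The next construction uses the classical device of characteristic functions that agree on an interval (Feller 1971, Chapter XV).

**Lemma 5.6.** *For every $\ell\ge1$ there are $\theta,\tilde\theta\in\mathcal L$ such that $\Delta_S(\theta,\tilde\theta)=0$ whenever $S$ has no run longer than $\ell$, while $\tau^2(\theta)\ne\tau^2(\tilde\theta)$ for the mean of some bounded Lipschitz function.*

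*Proof.* Let $F$ be a symmetric law whose characteristic function is smooth and supported in $[-1,1]$. The normalized convolution square of an even bump function gives one. Let $L>2^{\ell+1}$ and put $\tilde F(\mathrm dx)=(1+\cos Lx)F(\mathrm dx)$. Both laws have all moments, and

$$\chi_{\tilde F}(v)=\chi_F(v)+\tfrac12\chi_F(v-L)+\tfrac12\chi_F(v+L).$$

In both models let $X_t=\varepsilon_t+\varepsilon_{t-1}/2$. Different runs of $S$ are independent, so it suffices to compare the laws of $(X_1,\dots,X_\ell)$.

Their characteristic functions at $u$ are $\prod_{t=0}^\ell\chi_F(v_t)$ and $\prod_{t=0}^\ell\chi_{\tilde F}(v_t)$, where $v_t=u_t+u_{t+1}/2$ and $u_0=u_{\ell+1}=0$. Telescoping gives $\sum_t(-1/2)^tv_t=0$. If either product is non-zero, each $v_t$ is within 1 of $n_tL$ for some $n_t\in\{-1,0,1\}$. Hence

$$\Big|\sum_{t=0}^\ell(-1/2)^tn_t\Big|\le2/L<2^{-\ell}.$$

A first non-zero term would exceed the sum of the moduli of the later terms by at least $2^{-\ell}$. So all $n_t$ vanish, and the two products are equal.

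Now consider the mean of

$$\cos\Big\{L\sum_{j=0}^{p-1}(-1/2)^jX_{t-j}\Big\}=\cos\big\{L(\varepsilon_t-(-1/2)^p\varepsilon_{t-p})\big\}.$$

This sequence is correlated only at lags $0$ and $\pm p$, and it tends to $\cos L\varepsilon_t$ in $L^2$ as $p\to\infty$. Its long-run variance therefore tends to $\operatorname{var}(\cos L\varepsilon_0)$, which is $1/2$ under $F$ and $1/4$ under $\tilde F$. Take $p$ large. □

**Lemma 5.7.** *Let $m\ge2$, and let finite numbers $b_k\ge0$ be given for the positive integers $k$ not divisible by $m$. There are $\theta,\tilde\theta\in\mathcal G$ with different long-run variances, and numbers $a_k\ge0$ with $\sum_{m\nmid k}a_kb_k\le1/4$, such that for every $S$,*

$$\Delta_S(\theta,\tilde\theta)\le2\sum_{m\nmid k}a_kN_k(S).$$

*Proof.* Let $\mu=0$ and let $F$ be uniform on $[-1,1]$ in both models. Choose positive $\psi_j$ with $\sum_{j\ge1}\psi_j\le1/2$ and $\psi_{j+1}<\psi_j^2$. Put $a_k=\sum_{j\ge k}\psi_j$, and take the $\psi_j$, $j\ge1$, so small that $\sum_{m\nmid k}a_kb_k\le1/4$.

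Let $e(j)=1$ if $m\mid j$ and $e(j)=-1$ otherwise, and set $\tilde\psi_j=e(j)\psi_j$. Both models lie in $\mathcal G$. Since $\Psi(1)>\tilde\Psi(1)>0$, their long-run variances differ.

For $i\le\max S$, let $t(i)$ be the first element of $S$ not smaller than $i$. Drive $\tilde X$ by $\tilde\varepsilon_i=e(t(i)-i)\varepsilon_i$, which are again i.i.d. uniform. For $t\in S$,

$$\tilde X_t-X_t=\sum_{i\le t}\psi_{t-i}\{e(t-i)e(t(i)-i)-1\}\varepsilon_i.$$

A term vanishes if $m$ divides $t-t(i)$, in particular if $i=t$. Grouping the other terms by the observed pair $(t(i),t)$ gives

$$\sum_{t\in S}|\tilde X_t-X_t|\le2\delta,\qquad\delta=\sum_{m\nmid k}a_kN_k(S).$$

The matrix $B=(\psi_{t-t'})_{t,t'\in S}$ is lower triangular with unit diagonal, and its inverse has norm at most 2 on $\ell^1$. Put $\zeta=B^{-1}(\tilde X_S-X_S)$. Then

$$X_S=B\varepsilon_S+W,\qquad\tilde X_S=B(\varepsilon_S+\zeta)+W,$$

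where $W$ depends only on the innovations outside $S$. Moreover $\sum_t|\zeta_t|\le4\delta$, and $\zeta_t$ is a linear function of the $\varepsilon_i$ with $i<t$.

Condition on the innovations outside $S$. The map $\varepsilon_S\mapsto\varepsilon_S+\zeta$ is affine with determinant 1. The total variation distance between the laws of $\varepsilon_S$ and $\varepsilon_S+\zeta$ is therefore the probability that $\varepsilon_S+\zeta$ lies outside $[-1,1]^S$. This is at most $\sum_t\mathrm E|\zeta_t|/2\le2\delta$. □

### 5.5. Proofs of the remaining results

*Proof of Theorem 3.1.* By Lemma 5.3, it suffices to show that $\rho(L_n(\theta_n),L_n(\theta))\to0$ for every $M'\ge J(\theta)$ and every non-random sequence $\theta_n\in\mathcal V(S_n,\theta,M')$.

Every subsequence has a further subsequence along which $\theta_n\to\tilde\theta$ and Assumption B holds. If $A$ recurs along it, (5.3) shows that the characteristic functions of $X_A$ under $\theta$ and $\tilde\theta$ agree at rational points. So these laws agree. Since $U_n=S_n$, Lemma 5.2 applies. □

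*Proof of Theorem 3.2.* Assume (i) and argue as in the preceding proof. The limit $\tilde\theta$ agrees with $\theta$ on all recurring configurations. It follows that the two processes have the same law: for $\mathcal L$ because every configuration recurs, for $\mathcal D$ by Lemma 5.4, and for $\mathcal G$ by Theorem 3.3. Lemma 5.2 now applies to any $U_n$, which proves (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. In each case we find two models in $\mathcal C$ with $\Delta_{S_n}\le1/2$ for all $n$, and with different values of $\tau^2$ for the mean of a Lipschitz function.

- For $\mathcal L$, some interval does not recur. By Assumption B the run lengths of the $S_n$ are bounded, and Lemma 5.6 applies.
- For $\mathcal D$, some $N_k(S_n)$ is bounded. Apply Lemma 5.5 with $b$ a small positive multiple of the $k$th unit vector.
- For $\mathcal G$, some $m\ge2$ divides all recurring lags. Apply Lemma 5.7 with $b_k=\sup_nN_k(S_n)$, which is finite by Assumption B.

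The laws $L_n$ have different limits under the two models. An estimator consistent under both would give a test between them with both error probabilities tending to zero. This contradicts $\Delta_{S_n}\le1/2$, so (iii) fails. □

*Proof of Theorem 3.4.* Part (i) follows from Lemma 5.3 and (5.4).

(ii) We construct a non-negative sequence $b$ with

$$\sum_kb_k=\omega,\qquad\sum_kk^rb_k\le1,\qquad\sum_kN_kb_k^2\le1. \tag{5.7}$$

If $\omega=k_0^{-r}$, put all the mass at the unobserved lag $k_0$. Otherwise continuity gives equality in (2.2) at $\lambda=\omega$. Put $b_k^\circ=w_k/(\omega N_k)$ for $k\ge0$ with $w_k>0$, and $b_k^\circ=0$ elsewhere. Then

$$\sum_kN_k(b_k^\circ)^2=1,\qquad\sum_kb_k^\circ\ge\sum_kw_kb_k^\circ=\omega.$$

Scale $b^\circ$ down to total mass $\omega$. Since $k^r<1/\omega$ on its support, (5.7) holds.

By Lemma 5.5, $\Delta_S(\theta_0,\theta_b)\le1/4$, while the long-run variances differ by at least $c_0\omega$. Under one of the two models, any estimator therefore errs by at least $c_0\omega/2$ with probability at least $3/8$.

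(iii) Let $\tilde\theta\in\mathcal V(S_n,\theta,M')$ and $\omega=\omega(S_n)\to0$. All bounds below are uniform in $\tilde\theta$, so Lemma 5.3 transfers them to $\hat\theta_n$.

The two spectral densities are bounded above and away from zero. By (5.4), their logarithms differ by $O(\omega)$ in $L^2$. By (5.1), so do the functions $\log(\sigma\Psi)$ on the unit circle, whose real parts are bounded. Also $\sigma\Psi(1)$ is the positive square root of the long-run variance. Hence

$$|\tilde\sigma-\sigma|+\|\tilde\psi-\psi\|_{\ell^2}+|\tilde\Psi(1)-\Psi(1)|=O(\omega). \tag{5.8}$$

Call a sequence $x_j=\prod_{i=1}^l\psi_{j+t_i}$, with fixed shifts $t_i$ and $l\ge1$, a *product sequence*. It is bounded in $\ell^1$ under both models, and by (5.8) it changes by $O(\omega)$ in $\ell^2$ when $\psi$ is replaced by $\tilde\psi$. Its sum also changes by $O(\omega)$. This follows from (5.8) directly if $l=1$, and with the Cauchy–Schwarz inequality if $l\ge2$.

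For fixed $k$ we eventually have $w_k\ge1/2$, and then $N_k^{-1/2}\le2\omega$. By (5.3), the moments of $(X_0,X_k)$ up to order $s/2$ differ by $O(\omega)$. In particular $\tilde\mu-\mu=O(\omega)$.

For $3\le a\le s/2$, the joint cumulant of $X_0$ and $a-1$ copies of $X_k$ is $\kappa_av_k$, where $v_k=\sum_j\psi_j^{a-1}\psi_{j-k}$. Since $\sum_{k\ge0}\phi_kv_k=1$, some $v_k$ is non-zero. For this $k$, both $v_k$ and $\kappa_av_k$ change by $O(\omega)$. Hence

$$\tilde\kappa_a-\kappa_a=O(\omega)\qquad(2\le a\le s/2). \tag{5.9}$$

Expand the $g_u$ in monomials of the centred variables. The covariance of two such monomials, the second shifted by $k$, is a finite sum of products of joint cumulants. The sum runs over the partitions of the factors that have no singleton and have at least one block meeting both monomials. A block within one monomial contributes some $\kappa_a$ times the sum of a product sequence. A block meeting both contributes $\kappa_a\sum_jx_jy_{j+k}$, with product sequences $x$ and $y$. By Young's inequality and (5.9), this last function of $k$ is bounded in $\ell^1$ and changes by $O(\omega)$ in $\ell^2$.

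Now sum over $k$. If at least two blocks meet both monomials, the Cauchy–Schwarz inequality bounds the change by $O(\omega)$. If exactly one does, its sum over $k$ is $\kappa_a(\sum_jx_j)(\sum_jy_j)$, which also changes by $O(\omega)$. Thus each $\sum_kc_{uv}(k;\theta)$ changes by $O(\omega)$. The same expansion for a single monomial gives $\gamma(\tilde\theta)-\gamma(\theta)=O(\omega)$. Since $\nabla f$ is Lipschitz near $\gamma(\theta)$, the claim follows. □

*Proof of Theorem 3.5.* We use the inequality of Baxter (1963). For a positive spectral density in $W_t$, it states that the inverses of the matrices $(R_\theta(k-j))_{k,j=1}^p$ are bounded, uniformly in large $p$, on $\ell^1$ with weights $(1+k)^t$. We take $t=0$ and $t=r$.

The proof of Lemma 5.3 gives $\sum_{k\le p}(1+k)^r|\hat R(k)-R_\theta(k)|=O_P(\lambda_n)$. Hence the inverses of the estimated matrices exist and are bounded with probability tending to one. For $1\le k\le p$,

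$$\sum_{j=1}^p\hat R(k-j)(\hat\phi_j-\phi_j)=\sum_{j=0}^p\phi_j(R_\theta-\hat R)(k-j)+\sum_{j>p}\phi_jR_\theta(k-j).$$

The right side has weighted norm at most $O_P(\lambda_n)+C\sum_{j>p}(1+j)^t|\phi_j|$. So $\hat\phi\to\phi$ in $W_r$ in probability, and $\|\hat\phi-\phi\|_{\ell^1}=O_P(\lambda_n)$. In particular, the fit is causal with probability tending to one, and its moving-average coefficients converge to $\psi$ in $W_r$.

Let $\|\cdot\|$ be the norm of $L^2(\mathrm e^{-u^2}\mathrm du)$. The real and imaginary parts of the functions averaged in $G_k(u)$ and $\chi(u)$ are regular of degree 2, up to a factor $C(1+|u|)$. Replacing $\mu$ by $\bar X$ changes them by at most $|\bar X-\mu|(1+|u|)(1+|X_t-\mu|)$. Lemma 5.1 therefore gives $\mathrm E\|\hat G_k-G_k\|\le CN_k^{-1/2}$, and

$$\|\hat\chi-\chi\|+\|\hat G-G\|=O_P(\lambda_n).$$

By (3.2), the criterion (3.3) at $F$ equals $\lambda_n\mathrm E|\varepsilon_0|^s+O_P(\lambda_n^2)$. By approximation, its infimum over the innovation laws of the sieve is no larger. Hence

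$$\int|x|^s\mathrm d\hat F\le\mathrm E|\varepsilon_0|^s+o_P(1),\qquad\|\chi\chi_{\hat F}'-\mathrm iG\chi_{\hat F}\|=o_P(1).$$

The last norm is a continuous function on the weakly compact set of centred laws with $s$th moment at most $\mathrm E|\varepsilon_0|^s+1$. By Lemma 5.4 it vanishes only at $F$. Thus the fitted model converges to $\theta$ in probability, and it lies in $\mathcal K_{J(\theta)+1}$ with probability tending to one. Lemma 5.2 completes the proof. □

*Proof of Corollary 4.1.* For fixed $A$, the count $N_A(S_n)$ has mean asymptotic to $n\pi_n^{|A|}$ and variance at most $|A|^2$ times its mean. So it tends to infinity in probability if $n\pi_n^{|A|}\to\infty$. This holds for all $A$ exactly when $\pi_n=n^{-o(1)}$. Sufficiency follows from Theorem 3.2, by conditioning on the patterns along subsequences on which the relevant counts diverge almost surely.

If $n\pi_n^2\le b$ along a subsequence, then $\mathrm EN_k\le b$ for all $k\ge1$. Lemma 5.7 with $m=2$ and $b_k=b$ gives two models in $\mathcal G\subset\mathcal D$ with $\mathrm E\Delta_{S_n}\le1/2$. If $n\pi_n^\ell$ is bounded along a subsequence, then $n\pi_n^{\ell+1}\to0$ along it. With probability tending to one there is then no run longer than $\ell$, and Lemma 5.6 applies. In both cases necessity follows as before.

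For the rate, put $m_n=n\pi_n^2\to\infty$ and fix a large constant $C_1$. By Chebyshev's inequality and a union bound, with probability tending to one,

$$m_n/2\le N_k\le2m_n\qquad\text{for all }1\le k\le C_1m_n^{1/(2r+1)}.$$

Also $N_0\ge N_1$. When $\lambda^{-1/r}$ is large and in this range, the sum in (2.2) is of exact order $\lambda^{-1/r}/m_n$. Equating this with $\lambda^2$ gives the stated order of $\omega$. □
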